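# Exact Partial Permutation Tests with Unknown Variance Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial permutation test of Li, Jiang and Liu compares regression functions across groups by permuting trailing principal components of a kernel matrix. In general it is not exact when the common function is a Gaussian process or the noise has unknown correlation. We ask what exactness costs if other directions may be permuted, and show that it costs almost nothing. Let the covariance of $n$ Gaussian responses be an unknown combination of $J$ arbitrary symmetric matrices. We move the contrast of interest slightly, so that it has $b-1$ companions that are i.i.d. with it for all values of the variance components. First, for any design, the squared displacement is at most the largest mass of the contrast on $J(b+J)$ extreme eigenvectors of a matrix in the model. Second, for random group labels, the relative squared displacement is $O(Jb/n)$ up to a logarithm, with no regularity condition on the matrices. The logarithm disappears when $b\ge J+\log n$, and the order $Jb/n$ is sharp. Third, the resulting exact F-test has the local power of the generalized least squares test that knows the covariance. This holds at a chosen working covariance if $J=o(n)$, and at all well-conditioned covariances at once if $J=o(n^{1/3})$. For a two-sample contrast with $J\le n^{1/3}$, the worst-case loss of efficiency at white noise has exact order $\sqrt{J/n}$.

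## 1. Introduction

Comparing the regression functions of two groups is much harder when the covariance of the responses is unknown. Li, Jiang and Liu (2021) proposed to fix the leading principal components of a kernel matrix and to permute or rotate the others. Their test accepts any statistic, and it is exact when the permuted coordinates are i.i.d. Under their Gaussian process null these coordinates generally have unequal variances, so validity is asymptotic or needs a correction involving unknown parameters. With correlated noises, apart from one balanced design, they require the covariance to be known up to scale, and otherwise suggest plugging in an estimate.

The same difficulty is familiar from linear mixed models. Scheffé (1943) gave an exact solution of the Behrens–Fisher problem by finding linear contrasts that are i.i.d. for all values of the two variances. Jayatissa (1977) treated two regressions, and Khuri, Mathew and Sinha (1998) collect exact tests for other special designs. For general designs one relies on approximations (Satterthwaite, 1946; Kenward and Roger, 1997). Peterlin (2026) obtains exact rotation tests by conditioning on the span of the design, including the random effects, which leaves nothing when a component has full rank. Lei and Bickel (2021) construct cyclically exchangeable contrasts, but for exchangeable errors.

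A related problem arises in quantum error correction, where one seeks a $b$-dimensional subspace on which $J$ Hermitian forms are all scalar. Knill, Laflamme and Viola (2000) and Li and Poon (2011) showed that ambient dimension of order $J^2b$ suffices. Weaver (2019) conjectured the sharp threshold, and Liu (2026) proved it for $b=2$. Ma, Tan and Wright (2025) showed that random subspaces are approximate solutions for suitable families of forms. These results do not provide a powerful exact test, which needs an exact solution *close to a prescribed contrast*.

In this paper we bound the distance from a prescribed contrast to the nearest exact solution. The covariance components need not commute, have low rank, or come from a balanced design. We then obtain tests that are exact in every finite sample and asymptotically as powerful as if the covariance were known. We know of no earlier exact test with this property for a general linear covariance model.

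Section 2 defines the test and characterizes its validity. Section 3 gives the distance bounds, Section 4 studies power, and Section 5 chooses the permutation size. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2. Notations, Models, and Exact Frames

### 2.1 Notations and Model

Unit $i\le n$ has response $Y_i$, covariates $X_i$ and group label $Z_i\in\{0,1\}$. We condition on the covariates and assume
$$
Y\mid Z\sim\mathcal N\Big(\Phi\beta+\operatorname{diag}(Z)G\eta,\ \sum_{j=1}^J\theta_j\Psi_j\Big),\qquad \Psi_1=I_n .
$$
The $n\times q$ matrix $\Phi$ has rank $q$ and contains the features or leading principal components that are kept fixed. Row $g_i^\top$ of the $n\times m$ matrix $G$ contains $m$ basis functions of $X_i$, which describe the difference between the groups. The null hypothesis is $H_0:\eta=0$.

The symmetric matrices $\Psi_j$ are known. The parameters $\beta$ and $\theta$ are unknown, subject only to the covariance being positive definite. The Gaussian process null has $J=2$ and $\Psi_2=K_n$, the kernel matrix. Further kernels, crossed random effects, unequal variances and moving-average noises each add terms to the sum.

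Let $N=n-q$, and let the columns of $\Gamma\in\mathbb R^{n\times N}$ be an orthonormal basis of the orthogonal complement of the columns of $\Phi$. Then
$$
y=\Gamma^\top Y\sim\mathcal N(S\eta,\Sigma),\qquad S=\Gamma^\top\operatorname{diag}(Z)G,\qquad \Sigma\in\mathcal A=\operatorname{span}\{A_1,\dots,A_J\},
$$
where $A_j=\Gamma^\top\Psi_j\Gamma$ and $A_1=I_N$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product.

### 2.2 Partial Permutation Test along a Frame

A *frame* of size $b\ge2$ is a tuple $V=(V_1,\dots,V_b)$ of $N\times m$ matrices. It may depend on the covariates and labels.

> **Algorithm 1. Partial permutation test with frame $V$ and statistic $\varphi$.**
>
> 1) Compute $W_a=V_a^\top y$ and form the $m\times b$ matrix $W=(W_1,\dots,W_b)$.
> 2) Draw $O$ uniformly from the $b\times b$ permutation matrices (*discrete* test) or orthogonal matrices (*continuous* test).
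> 3) Report $p=\Pr\{\varphi(WO)\ge\varphi(W)\mid W\}$.

Li, Jiang and Liu (2021) permute along the frame with $m=1$ formed by the last $b$ eigenvectors of $K_n$. We call a frame *exact* if
$$
V_a^\top AV_c=\mathbb 1(a=c)\,V_1^\top AV_1\qquad\text{for all }A\in\mathcal A\text{ and }a,c\le b. \tag{1}
$$
This condition is precisely what a free choice of statistic requires.

**Theorem 1.**

(a) If $V$ is exact, both tests satisfy $\Pr_{H_0}(p\le\alpha\mid Z)\le\alpha$ for every statistic, every $\alpha\in(0,1)$ and every positive definite $\Sigma\in\mathcal A$.

(b) If the continuous test has this property, then $V$ is exact.

(c) Suppose $V$ is exact and $V_1$ has rank $m<b$. For the statistic
$$
F=\frac{b-m}{m}\,W_1^\top\Big(\sum_{a=2}^bW_aW_a^\top\Big)^{-1}W_1, \tag{2}
$$
the continuous $p$-value is the upper tail probability of $F_{m,b-m}$, and it is uniform under $H_0$.

When (2) is used and $V_1$ is rank deficient, we set $p=1$.

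## 3. Exact Frames near a Given Contrast

For good power, $V_1$ should be near a target $T\in\mathbb R^{N\times m}$, such as the least squares contrast $S$ or the generalized least squares contrast $\Sigma^{-1}S$. We therefore study
$$
D_b(T)=\min\{\|V_1-T\|: V\text{ is an exact frame of size }b\}.
$$
The minimum exists, because exact frames form a closed set containing zero on which $\|V_a\|=\|V_1\|$. A measurably chosen minimizer is called the *nearest exact frame*.

### 3.1 Fixed Designs

Let $\mathcal L$ be the space of self-adjoint operators on $\mathbb R^{N\times m}$ of the form $U\mapsto\sum_jA_jUC_j$, with $C_j$ symmetric $m\times m$ matrices. When $m=1$, this is $\mathcal A$ itself. An *extreme projection* is the spectral projection of a member of $\mathcal L$ for the eigenvalues outside some closed interval. Define
$$
\omega_k(T)=\sup\{\|PT\|^2: P\text{ is an extreme projection of rank at most }k\}.
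$$

**Theorem 2.** Let $\nu=Jm^2$ and $k=\nu(b+\nu)$. For every model $\mathcal A$ and every target $T$,
$$
D_b^2(T)\le\omega_k(T).
$$

Thus a contrast can be costly only if it loads on a few extreme eigenvectors of one member of the model. Some such exception is necessary. If $m=1$ and $TT^\top\in\mathcal A$, then a random effect duplicates the contrast, and (1) forces $V_1^\top T=0$.

### 3.2 Special Cases: Gaussian Process Regression and Unequal Variances

Under the Gaussian process null with $m=1$ and $q=0$, Theorem 2 bounds $D_b^2(T)$ by the largest mass of $T$ on $2b+4$ principal components taken from the two ends of the spectrum of $K_n$. No rate of eigenvalue decay is needed, and the variance ratio is unrestricted.

Theorem 2 also recovers the phenomenon behind Scheffé's solution, though with a stronger requirement on the sample sizes.

**Corollary 1.** Suppose the units are independent and fall into $J$ classes, which may depend on $Z$, each with its own variance. If every class has more than $q+\nu(b+\nu)$ units, then $D_b(T)=0$ for every $T$.

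### 3.3 Random Group Labels

For random labels, the distance can be bounded without knowing anything about the matrices $A_j$.

**Theorem 3.** Let $\mathcal A$, $B\in\mathbb R^{N\times n}$ and $G$ be nonrandom, with $\|B\|_{\rm op}\le1$ and all $\|g_i\|\le1$. Put $T=B\operatorname{diag}(\xi)G$, $r=Jmb$ and $\nu=Jm^2$.

(a) If $\xi\sim\mathcal N(0,I_n)$, then $\mathbb E D_b^2(T)\le r$.

(b) If $\xi_i=Z_i-\pi_i$ for independent $Z_i\sim\text{Bernoulli}(\pi_i)$, and $r\le n$, then
$$
\mathbb E D_b^2(T)\le\frac r2\log\frac{2en}{r}.
$$

(c) For the same labels and any $r$, $\mathbb E D_b^2(T)\le C\nu(b+\nu+\log n)$, where $C$ is an absolute constant.

These bounds should be compared with $\|T\|^2$, which is typically of order $n$.

The proof of (a) and (b) grows $V_1,\dots,V_b$ together from independent Brownian motions, the first of which ends at $\xi$. All increments are kept away from the same $r$ directions. This removes the martingale part of $V_a^\top AV_c$, and the remaining Itô term has exactly the form (1).

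Constrained walks of this kind come from Eldan (2013), Lovett and Meka (2015) and Klartag (2018). For $b=2$ and $m=1$, exact frames are the complex zeros of $J$ quadrics, and Klartag's theorem already places a Gaussian vector near them. The variational proof of Theorem 2 is in the spirit of Tverberg and Vrećica (1993).

The next proposition gives matching lower bounds.

**Proposition 1.** Suppose a set $I$ of fewer than $b$ units has its own noise variance, in the sense that $\Gamma^\top P_I\Gamma\in\mathcal A$ for the coordinate projection $P_I$. Then $P_I\Gamma V_1=0$ for every exact frame of size $b$.

Take $q=0$, $m=1$, $\Gamma=B=I_n$, $g_i=1$, and $J-1$ disjoint such sets of size $b-1$. Then $\mathbb E D_b^2(T)\ge(J-1)(b-1)$ in (a), so even the constant there is sharp as $J,b\to\infty$. For labels with $\pi_i=1/2$, the lower bound is $(J-1)(b-1)/4$. This matches (c) whenever $J\ge2$ and $b\ge J+\log n$.

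## 4. Exact Partial Permutation Test under Local Alternatives

### 4.1 Working and Estimated Covariances

If $\Sigma$ were known, one would use the generalized least squares test, whose power is
$$
\operatorname{Pow}(\lambda)=\Pr\{\chi^2_m(\lambda)>\chi^2_{m,1-\alpha}\},\qquad \lambda=\eta^\top S^\top\Sigma^{-1}S\eta .
$$
We compare two tests with this oracle. The *working test* fixes a positive definite matrix $\Omega$ and runs Algorithm 1 with the exact frame nearest to $\Omega^{-1}S$.

The *adaptive test* estimates $\Omega$ from a pilot, as in Stein (1945). Since all responses may be correlated, the pilot consists of linear contrasts rather than units.

> **Algorithm 2. Adaptive test with pilot size $\ell$ and constant $\kappa\ge1$.**
>
> 1) Take a basis $\{E_j\}$ of $\mathcal A$ with $\operatorname{tr}(E_jE_l)=N\,\mathbb 1(j=l)$.
> 2) For each $j$, draw $\ell$ eigenpairs $(\mu,u)$ uniformly with replacement from an orthonormal eigenbasis of $E_j$. Let $\hat\theta_j$ be the average of $\mu(u^\top y)^2$.
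> 3) Obtain $\Omega$ by clipping the eigenvalues of $\sum_j\hat\theta_jE_j$ to $[\kappa^{-1},\kappa]$.
> 4) Let $\mathcal U$ be the span of all $Au$, with $A\in\mathcal A$ and $u$ a sampled eigenvector. Among exact frames whose columns are orthogonal to $\mathcal U$, take the one nearest to $\Omega^{-1}S$ and run Algorithm 1.

The following condition is needed for power only.

**Condition 1.** The numbers $m$ and $\kappa$ are fixed, and as $n\to\infty$:

- (i) The labels are independent $\text{Bernoulli}(\pi_i)$, and $\Phi,G,\mathcal A,\Sigma$ do not depend on them.
- (ii) All $\|g_i\|\le1$, and the smallest eigenvalue of $n^{-1}\sum_i\pi_i(1-\pi_i)g_ig_i^\top$ is bounded away from zero.
- (iii) $q=o(n)$ and $\|\Gamma^\top\operatorname{diag}(\pi)G\|^2=o(n)$.
- (iv) The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, and $\|\eta\|=O(n^{-1/2})$.
- (v) $b\to\infty$ and $Jb=o(n)$.

Part (iii) asks that the kept features approximate $\pi_ig_i$ in mean square, at no particular rate.

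**Theorem 4.** The working and adaptive tests are valid given $Z$, for every $n$, every statistic and every positive definite $\Sigma\in\mathcal A$. Under Condition 1, their continuous versions with statistic (2) satisfy
$$
\Pr(p\le\alpha\mid Z)-\operatorname{Pow}(\lambda)\longrightarrow0\quad\text{in probability}
$$
in the following cases:

(a) for the working test, if $\Omega$ is nonrandom, has eigenvalues in $[\kappa^{-1},\kappa]$, and satisfies $\|\Omega-\Sigma\|^2=o(n)$;

(b) for the adaptive test, if $J=o(\ell)$ and $J^2\ell=o(n)$.

A suitable $b$ exists whenever $J=o(n)$. Part (a) therefore says that an analyst whose working covariance is right can guard exactly against any $o(n)$ further components at no first-order cost. By Proposition 1, exact frames cannot do this for all models with $J$ of order $n$. In part (b), a suitable $\ell$ exists whenever $J=o(n^{1/3})$, and no guess of $\Sigma$ is needed.

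### 4.2 Special Case: Gaussian Process Regression with Correlated Noises

Suppose the $X_i$ are i.i.d. on a compact set, and that $K$ is a continuous universal kernel. Let the covariance be $\delta^2K_n+\Psi$, with $\delta$ unknown and bounded. The noise covariance $\Psi$ is an unknown member of a linear family of dimension $o(n^{1/3})$. Its eigenvalues lie in a fixed compact subset of $(0,\infty)$, and neither it nor the family depends on $Z$.

**Corollary 2.** In this setting, let the labels be independent given the covariates, with $\pi_i=\pi(X_i)$ for any measurable $\pi$. Let $g_i=g(X_i)$, where $\|g\|\le1$ and $\mathbb E\{\pi(1-\pi)gg^\top\}$ is nonsingular. Take $\Phi$ to be the leading $q$ eigenvectors of $K_n$. For suitable $q=o(n)$, $b$, $\ell$ and $\kappa$, the adaptive test is valid for every $n$ and attains $\operatorname{Pow}(\lambda)$ asymptotically whenever $\|\eta\|=O(n^{-1/2})$.

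Compared with Theorem 9 of Li, Jiang and Liu (2021), validity is exact, the noise covariance is unknown, and the prior variance need not shrink with $n$.

## 5. Choice of Permutation Size

A larger frame provides more degrees of freedom but lies farther from the target. We quantify this trade-off for the two-sample contrast, where $\Phi$ is the intercept, $m=1$, $g_i=1$ and $\pi_i=1/2$.

Let $V$ be the exact frame nearest to $S$. Rotating or rescaling it preserves exactness, so $V_1$ is the orthogonal projection of $S$ onto its span. Hence $V_a^\top S=0$ for $a\ge2$, and $V_1^\top S=\|V_1\|^2=\|S\|^2-D_b^2(S)$. If $V_1\ne0$, then for every $\Sigma$,
$$
\frac{W_1-\eta\|V_1\|^2}{\{\sum_{a\ge2}W_a^2/(b-1)\}^{1/2}}\sim t_{b-1}.
$$
This pivot gives an exact confidence interval for $\eta$. At $\Sigma=\sigma^2I$, the squared length of the oracle interval divided by the expected squared length of this one is
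$$
\operatorname{eff}_b=\Big(\frac{z_{1-\alpha/2}}{t_{b-1,1-\alpha/2}}\Big)^2\Big(1-\frac{D_b^2(S)}{\|S\|^2}\Big), \tag{3}
$$
which we set to zero if $S=0$.

**Corollary 3.** For $2\le J\le n^{1/3}$, with constants depending only on $\alpha$,
$$
\sup_{\mathcal A}\ \inf_{b\ge2}\ \mathbb E(1-\operatorname{eff}_b)\asymp\sqrt{J/n},
$$
where the supremum is over nonrandom models with $J$ components. The choice $b=\lceil\sqrt{n/J}\rceil$ attains the upper bound in every model.

## 6. Discussion

Unknown variance components do not prevent exact partial permutation, provided that the permuted directions are chosen with the contrast in mind. In the worst case, each combination of a variance component and a permuted coordinate costs a constant number of observations, up to the logarithm in Theorem 3(b).

The results have several limitations.

- Exactness uses Gaussian responses.
- The nearest frame solves a nonconvex problem, and we give no efficient algorithm for it. Any solution of (1) is valid, however, and both (1) and the distance achieved can be checked before $W$ is computed.
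- Theorems 1 and 2 allow the covariance model to depend on the labels, but Theorem 3 and the power statements do not.
- The lower bounds concern exact frames rather than all tests.
- We do not know whether $J=o(n^{1/3})$ is necessary for adaptation.

# Supplementary Material

Appendix A1 treats validity, A2 fixed designs, A3 random labels, A4 power, and A5 the permutation size.

## A1. Validity of the Test

**Proof of Theorem 1.** (a) By (1), the columns of $W$ are i.i.d. centered Gaussian under $H_0$. Hence $WO$ has the law of $W$ for every orthogonal $O$. Given its orbit under either group, $W$ is uniform on that orbit, so $p$ is valid.

(b) Fix $a\ne c$ and $u,u'\in\mathbb R^m$. Let $(\zeta,\zeta')$ be one of the pairs
$$
(u^\top W_a,\ \pm u'^\top W_c),\qquad \big(u^\top(W_a-W_c),\ \pm u^\top(W_a+W_c)\big),
$$
and take $\varphi=\mathbb 1(\zeta\zeta'>0)$. The product changes sign when column $a$ is negated in the first case, and when columns $a,c$ are swapped in the second. Thus $p\le1/2$ whenever $\zeta\zeta'>0$, and validity gives $\Pr(\zeta\zeta'>0)\le1/2$.

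A centered Gaussian pair with positive covariance violates this inequality. Using both signs, we get $\operatorname{Cov}(\zeta,\zeta')=0$. This is (1) for $A=\Sigma$, and the positive definite members of $\mathcal A$ span $\mathcal A$.

(c) Almost surely $W$ has rank $m$. With $x=mF/(b-m)$, the Sherman–Morrison formula gives $x/(1+x)=W_1^\top(WW^\top)^{-1}W_1$. This is the squared length of the projection of the first coordinate vector onto the row space of $W$. After a uniform rotation it has the $\text{Beta}\{m/2,(b-m)/2\}$ law, so $F$ has the law $F_{m,b-m}$. By invariance, this is also its null law. ∎

## A2. Exact Frames for Fixed Designs

We prove a slightly stronger form of Theorem 2, which is used again in Appendix A3. Let $\mathcal L_k$ consist of the members of $\mathcal L$ with at most $k$ eigenvalues outside $[-1,0]$, counted with multiplicity. For $\delta\ge0$, let $P_\delta(L)$ be the spectral projection of $L$ for the complement of $[-2,\delta]$.

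**Lemma A1.** For $k=\nu(b+\nu)$ and every $\delta\ge0$,
$$
D_b^2(T)\le\sup_{L\in\mathcal L_k}\|P_\delta(L)T\|^2+2\delta\|T\|^2 .
$$

**Proof.** For $U\in\mathbb R^{N\times m}$, put $Q(U)=(U^\top A_jU)_{j\le J}$. For a tuple $C=(C_j)$ of symmetric matrices, put $L_CU=\sum_jA_jUC_j$, so that $\langle U,L_CU\rangle=\langle C,Q(U)\rangle$.

Call $U$ and $U'$ *separated* if $U^\top A_jU'=0$ for all $j$. Given $U$, this imposes at most $\nu$ linear conditions on $U'$, and it implies $Q(U+U')=Q(U)+Q(U')$.

First, we set up a penalized problem. Let $h=b-1+\nu$ and $M\ge1$. Minimize
$$
\|U_0-T\|^2+\frac M2\sum_{a=1}^h\|Q(U_0)-Q(U_a)\|^2
$$
over arbitrary $U_0$ and pairwise separated $U_1,\dots,U_h$. We do not yet require $U_0$ to be separated from the others. The value at zero is $\|T\|^2$. Since $A_1=I$, the corresponding sublevel set is compact and bounded uniformly in $M$, so a minimizer exists. At a minimizer, define
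$$
C^a=M\{Q(U_0)-Q(U_a)\},\qquad L=\sum_{a=1}^hL_{C^a}\in\mathcal L .
$$

Second, we use four variations.

- Stationarity in $U_0$ gives $T-U_0=LU_0$.
- Rescaling $U_a$ gives $\langle C^a,Q(U_a)\rangle=0$. Therefore $\langle U_0,LU_0\rangle=M^{-1}\sum_a\|C^a\|^2\ge0$.
- If $H$ is separated from $U_1,\dots,U_h$, we may replace any one $U_a$ by $U_a+\sqrt tH$. The right derivative at $t=0$ gives $\langle C^a,Q(H)\rangle\le0$. Thus $\langle H,LH\rangle\le0$ on a subspace of codimension at most $\nu h$.
- If $H$ is separated from $U_0$, then $\langle T-U_0,H\rangle=\langle LU_0,H\rangle=0$. Replacing $U_0$ by $U_0+tH$ changes the objective by $t^2\langle H,(I+L)H\rangle+O(t^4)$. Thus the form $I+L$ is nonnegative on a subspace of codimension at most $\nu$.

The last two facts show that $L$ has at most $\nu h+\nu=k$ eigenvalues outside $[-1,0]$. Hence $L\in\mathcal L_k$.

Third, we bound the distance. Use an orthonormal eigenbasis of $L$ with eigenvalues $\mu_i$. Let $u_i,t_i,d_i$ be the coordinates of $U_0$, $T$ and $T-U_0$, so that $d_i=\mu_iu_i$ and $t_i=(1+\mu_i)u_i$. The first two facts give $\sum_id_i^2\le\sum_it_id_i$. Moreover,
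$$
t_id_i\le\begin{cases}
d_i^2/2,&-2\le\mu_i<-1,\\
0,&-1\le\mu_i\le0,\\
\delta t_i^2,&0<\mu_i\le\delta,\\
(t_i^2+d_i^2)/2,&\text{otherwise.}
\end{cases}
$$
Summing and rearranging yields $\|T-U_0\|^2\le\|P_\delta(L)T\|^2+2\delta\|T\|^2$.

Fourth, we let $M\to\infty$ along a subsequence on which the minimizers converge. In the limit, $\|T-U_0\|^2$ satisfies the asserted bound, $U_1,\dots,U_h$ are pairwise separated, and $Q(U_a)=Q(U_0)$ for all $a$.

The vectors $x\in\mathbb R^h$ for which $\sum_ax_aU_a$ is separated from $U_0$ form a subspace of dimension at least $h-\nu=b-1$. Choose orthonormal $x^2,\dots,x^b$ in it. Set $V_1=U_0$ and $V_c=\sum_ax^c_aU_a$ for $c\ge2$. Then $V_1$ is separated from the other members, and
$$
V_c^\top A_jV_{c'}=\langle x^c,x^{c'}\rangle\,U_0^\top A_jU_0\qquad(c,c'\ge2).
$$
So $V$ is exact. ∎

**Proof of Theorem 2.** Take $\delta=0$ in Lemma A1. For $L\in\mathcal L_k$, the projection $P_0(L)$ is extreme and has rank at most $k$. ∎

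**Proof of Corollary 1.** Let $P_j$ be the coordinate projection for class $j$, which has $n_j$ units. Each $L\in\mathcal L$ is the compression of an operator $U\mapsto\sum_jP_jUC_j$ on $\mathbb R^{n\times m}$ to the subspace $\{\Phi^\top U=0\}$.

The largest eigenvalue of the uncompressed operator is an eigenvalue of some $C_j$, say with eigenvector $u$. Every nonzero $xu^\top$ with $P_jx=x$ and $\Phi^\top x=0$ remains an eigenvector after compression. So the largest eigenvalue of $L$ has multiplicity at least $n_j-q>k$, and the same argument applies to the smallest. A nonzero extreme projection contains one of these two eigenspaces. Hence $\omega_k(T)=0$. ∎

## A3. Exact Frames for Random Labels

**Proof of Theorem 3(a) and (b).** First, we embed $\xi$ in Brownian motion. Let $w_{ai}$, for $a\le b$ and $i\le n$, be independent standard Brownian motions. In case (a), put $\tau_i=1$. In case (b), let $\tau_i$ be the exit time of $w_{1i}$ from $(-\pi_i,1-\pi_i)$. In both cases $\mathbb E\tau_i\le1$, and we may take $\xi_i=w_{1i}(\tau_i)$. Write $\sigma_i(t)=\mathbb 1(t\le\tau_i)$.

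Second, we define the walk. For $\epsilon>0$ and any frame $V$, put
$$
H(V)=\sum_{j,a}A_jV_aV_a^\top A_j,\qquad \Pi(V)=\epsilon\{\epsilon I+H(V)\}^{-1}.
$$
The matrix $H$ is positive semidefinite with rank at most $r$. Therefore $I-\Pi$ has rank at most $r$ and operator norm at most one, and $\Pi H\Pi\preceq(\epsilon/4)I$. With $B_i$ denoting column $i$ of $B$, it follows that
$$
\|V_a^\top A_j\Pi B_i\|^2\le\frac\epsilon4,\qquad
\sum_i\sigma_i\|(I-\Pi)B_i\|^2\le\min\Big(r,\sum_i\sigma_i\Big). \tag{A1}
$$
Let $V(0)=0$ and
$$
dV_a=\sum_{i=1}^n\sigma_i(t)\,\Pi(V)B_ig_i^\top\,dw_{ai}(t),\qquad a=1,\dots,b .
$$
The coefficients are adapted, bounded and locally Lipschitz in $V$, so a global strong solution exists. It is constant after $\max_i\tau_i$. Denote its final value by $V^\epsilon$.

Third, we show that $V^\epsilon$ is nearly exact. By Itô's formula,
$$
d(V_a^\top A_jV_c)=(dV_a)^\top A_jV_c+V_a^\top A_j\,dV_c+\mathbb 1(a=c)\sum_i\sigma_i\,(B_i^\top\Pi A_j\Pi B_i)\,g_ig_i^\top\,dt .
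$$
The last sum does not depend on $a$. Hence $V_a^\top A_jV_c-\mathbb 1(a=c)V_1^\top A_jV_1$ is a signed sum of at most four stochastic integrals. By (A1) and the Itô isometry, each has second moment at most $n\epsilon/4$. Consequently the defect
$$
\Delta(V)=\sum_{j,a,c}\|V_a^\top A_jV_c-\mathbb 1(a=c)V_1^\top A_jV_1\|^2
$$
satisfies $\mathbb E\Delta(V^\epsilon)\le4Jb^2n\epsilon$.

Fourth, we bound the displacement. Since $T=\sum_i\int_0^\infty\sigma_iB_ig_i^\top dw_{1i}$, the isometry and (A1) give
$$
\mathbb E\|T-V_1^\epsilon\|^2\le\mathcal I:=\int_0^\infty\min\Big\{r,\sum_i\Pr(\tau_i>t)\Big\}\,dt .
$$
In case (a), $\mathcal I\le r$.

In case (b), let $x_i$ be the midpoint of $(-\pi_i,1-\pi_i)$. The process $e^{2t}\cos\{2(w_{1i}(t)-x_i)\}$ is a martingale, and up to time $\tau_i$ the cosine is at least $\cos1>1/2$. Stopping at $t\wedge\tau_i$ gives $\Pr(\tau_i>t)\le2e^{-2t}$. Thus
$$
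\mathcal I\le\int_0^\infty\min(r,2ne^{-2t})\,dt=\frac r2\log\frac{2en}r .
$$

Finally, we pass to exact frames. Put $d_M(T)=\min_V\{\|V_1-T\|^2+M\Delta(V)\}$. Substituting $V^\epsilon$ and letting $\epsilon\to0$ gives $\mathbb E d_M(T)\le\mathcal I$ for every $M\ge1$.

For fixed $T$, the minimizers satisfy $\|V_1\|\le2\|T\|$ and $\Delta(V)\le\|T\|^2/M$. They are bounded because $A_1=I$, and their limit points as $M\to\infty$ are exact. Hence $d_M(T)\uparrow D_b^2(T)$, and monotone convergence completes the proof. ∎

**Proof of Theorem 3(c).** We use Warren's bound in the following form (Goldberg and Jerrum, 1995): $s\ge v$ real polynomials of degree at most $d$ in $v$ variables take at most $(8eds/v)^v$ sign patterns in $\{-,0,+\}^s$.

First, we discretize $\mathcal L_k$. Let $R(L)=(L-\mathrm iI)^{-1}$, viewed as an $Nm\times Nm$ matrix. The real and imaginary parts of its entries lie in $[-1,1]$. They are ratios of polynomials of degree at most $2nm$ in the coordinates of $L$, with positive denominator $\det(L^2+I)$. There are at most $\min\{\nu,(Nm)^2\}$ such coordinates.

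Compare each real and imaginary part with every point of a grid on $[-1,1]$ of mesh $(nm)^{-3}/2$. Keep one member of $\mathcal L_k$ for each sign pattern that occurs in $\mathcal L_k$. This gives a nonrandom set $\mathcal M\subset\mathcal L_k$ with $\log|\mathcal M|\le C\nu\log(2nm)$, such that each $L\in\mathcal L_k$ has some $L'\in\mathcal M$ with $\|R(L)-R(L')\|\le n^{-2}$.

Second, we compare projections. Put $\delta=1/n$, and let $P(L')$ be the spectral projection of $L'$ for the complement of $[-1,0]$. Suppose $Lu=\mu u$ with $\mu\notin[-2,\delta]$, and $L'u'=\mu'u'$ with $\mu'\in[-1,0]$. Then
$$
|u^\top\{R(L)-R(L')\}u'|=\frac{|\mu-\mu'|\,|u^\top u'|}{\sqrt{(1+\mu^2)(1+\mu'^2)}}\ge\frac\delta4|u^\top u'| .
$$
Summing squares over orthonormal eigenvectors gives $\|P_\delta(L)\{I-P(L')\}\|\le4/n$. Since $\|T\|^2\le n$, Lemma A1 yields
$$
D_b^2(T)\le2\max_{L'\in\mathcal M}\|P(L')T\|^2+34 .
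$$

Third, we bound the maximum. The linear map $\xi\mapsto T$ is a contraction. So $P(L')T=\Lambda\xi$, where $\|\Lambda\|_{\rm op}\le1$ and $\operatorname{rank}\Lambda\le k$. For an independent standard Gaussian vector $\gamma$, Hoeffding's lemma gives
$$
\mathbb E e^{\|\Lambda\xi\|^2}=\mathbb E e^{\sqrt2\langle\Lambda^\top\gamma,\xi\rangle}\le\mathbb E e^{\|\Lambda^\top\gamma\|^2/4}\le2^{k/2}.
$$
By Jensen's inequality, the expected maximum is at most $\log|\mathcal M|+k$. The result follows from $k=\nu(b+\nu)$ and $\log m\le\nu$. ∎

**Proof of Proposition 1.** Put $A=\Gamma^\top P_I\Gamma$. The block matrix $(V_a^\top AV_c)_{a,c}$ has rank at most $|I|<b$. By (1), its rank is $b$ times that of $V_1^\top AV_1$. Hence $V_1^\top AV_1=0$, which means $P_I\Gamma V_1=0$. ∎

## A4. Power of the Test

Let $\operatorname{Pow}_b(\lambda)$ be the power of the level-$\alpha$ test based on $F_{m,b-m}$ at noncentrality $\lambda$. It converges to $\operatorname{Pow}(\lambda)$ as $b\to\infty$, uniformly on bounded sets. The following lemma converts distance into power.

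**Lemma A2.** For a fixed exact frame with $\operatorname{rank}V_1=m<b$, the continuous test with statistic (2) satisfies
$$
|\Pr(p\le\alpha\mid Z)-\operatorname{Pow}_b(\lambda)|\le\rho:=\|\Sigma^{1/2}(V_1-\Sigma^{-1}S)\eta\| .
$$

**Proof.** Put $C=V_1^\top\Sigma V_1$, $O_a=\Sigma^{1/2}V_aC^{-1/2}$ and $x=\Sigma^{-1/2}S\eta$. By (1), the columns of $(O_1,\dots,O_b)$ are orthonormal. The vectors $C^{-1/2}W_a$ are therefore independent $\mathcal N(O_a^\top x,I_m)$, and they give the same value of (2) as the $W_a$.

The vector $x$ has squared norm $\lambda$ and lies within $\rho$ of the range of $O_1$. Hence $\sum_{a\ge2}\|O_a^\top x\|^2\le\rho^2$ and $0\le\sqrt\lambda-\|O_1^\top x\|\le\rho$. The joint mean is thus within $\sqrt2\rho$ of some $(x',0,\dots,0)$ with $\|x'\|^2=\lambda$.

At that mean, (2) is noncentral $F_{m,b-m}(\lambda)$, by the law of Hotelling's statistic (Anderson, 2003, Theorem 5.2.2). The total variation distance between two Gaussian laws with identity covariance is at most half the distance between their means. ∎

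**Proof of Theorem 4.** For the working test, take the pilot to be empty and $\mathcal U=\{0\}$. Let the columns of $\tilde\Gamma$ be an orthonormal basis of $\mathcal U^\perp$.

First, we prove validity. Each sampled eigenvector $u$ satisfies $\tilde\Gamma^\top\Sigma u=0$. Given $Z$ and the sampled eigenvectors, $\tilde\Gamma^\top y$ is therefore independent of the pilot values $u^\top y$, for any $\eta$. After conditioning on those values as well, the frame is fixed, and $W$ has the same law as for a frame chosen in advance. Theorem 1 and Lemma A2 thus apply conditionally.

Second, we bound the pilot error when $\eta=0$. Write $\Sigma=\sum_j\vartheta_jE_j$. The variable $\mathbb E(\hat\theta_j\mid y)=y^\top E_jy/N$ has mean $\vartheta_j$ and variance at most $2\kappa^2/N$. Also, summing over the eigenbasis of $E_j$,
$$
\mathbb E\operatorname{Var}(\hat\theta_j\mid y)\le\frac1{\ell N}\sum_{(\mu,u)}\mu^2\,\mathbb E(u^\top y)^4\le\frac{3\kappa^2}\ell .
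$$
Clipping is the Frobenius projection onto a convex set containing $\Sigma$. Hence
$$
\mathbb E\|\Omega-\Sigma\|^2\le J\kappa^2(2+3N/\ell)=o(n).
$$
In case (a), $\|\Omega-\Sigma\|^2=o(n)$ is assumed.

Third, still with $\eta=0$, we locate the frame. The pilot is then independent of $Z$. Put $\xi=Z-\pi$ and $S^\circ=\Gamma^\top\operatorname{diag}(\xi)G$, so that $\|S-S^\circ\|^2=o(n)$ by Condition 1(iii). For any matrix $B$ independent of $Z$,
$$
\mathbb E\|B\operatorname{diag}(\xi)G\|^2\le\tfrac14\mathbb E\|B\|^2. \tag{A2}
$$

Exact frames orthogonal to $\mathcal U$ are the images under $\tilde\Gamma$ of exact frames for the model $\tilde\Gamma^\top\mathcal A\tilde\Gamma$. Given the pilot, apply Theorem 3(b) to this model with $B=\kappa^{-1}\tilde\Gamma^\top\Omega^{-1}\Gamma^\top$, and apply (A2) to the component in $\mathcal U$. The expected squared distance from $\Omega^{-1}S^\circ$ to the first members of these frames is at most
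$$
\kappa^2\Big\{\frac r2\log\frac{2en}r+\frac{\dim\mathcal U}4\Big\}.
$$
This is $o(n)$, because $r=o(n)$ and $\dim\mathcal U$ is either zero or at most $J^2\ell=o(n)$. Distance to a set is 1-Lipschitz, so the chosen frame satisfies $\mathbb E\|V_1-\Omega^{-1}S\|^2=o(n)$.

Next, $\|\Omega^{-1}-\Sigma^{-1}\|\le\kappa^2\|\Omega-\Sigma\|$ and $\|\Omega^{-1}-\Sigma^{-1}\|_{\rm op}\le\kappa$. The second step and (A2) then give $\mathbb E\|(\Omega^{-1}-\Sigma^{-1})S\|^2=o(n)$. Consequently,
$$
\|V_1-\Sigma^{-1}S\|=o_{\Pr}(\sqrt n). \tag{A3}
$$

Fourth, we move to the alternative. Given $Z$, its likelihood ratio with respect to $\eta=0$ has second moment $e^\lambda$, and $\lambda\le\kappa n\|\eta\|^2=O(1)$. By the Cauchy–Schwarz inequality, (A3) also holds under the alternative. Thus $\rho=o_{\Pr}(1)$.

It remains to check the rank. The matrix $\sum_i\xi_i^2g_ig_i^\top$ equals $\sum_i\pi_i(1-\pi_i)g_ig_i^\top+O_{\Pr}(\sqrt n)$. It exceeds $S^{\circ\top}S^\circ$ by a positive semidefinite matrix whose expected trace is at most $q/4$, by (A2). Hence, with probability tending to one, the smallest singular value of $\Sigma^{-1}S$ is at least a constant times $\sqrt n$, and $V_1$ has rank $m$ by (A3). Apply Lemma A2, average over the pilot, and use $b\to\infty$. ∎

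**Proof of Corollary 2.** It suffices to verify Condition 1 in probability over the covariates, and then to apply Theorem 4 along almost surely convergent subsequences.

Let $c_1\ge c_2\ge\cdots$ be the eigenvalues of $K_n$, and let $R_t\to0$ be the sum of the Mercer eigenvalues after the first $t$. Subtracting the rank-$t$ Mercer truncation from $K_n$ leaves a positive semidefinite matrix with expected trace $nR_t$. So $\mathbb E\sum_{i>t}c_i\le nR_t$, and $\mathbb Ec_{2t}\le nR_t/t$. If $t/n\to0$ slowly enough and $q=2t$, then $c_{q+1}\to0$ in probability. This gives (iv).

Every $f$ in the reproducing kernel Hilbert space satisfies $\|\Gamma^\top(f(X_i))_{i\le n}\|^2\le c_{q+1}\|f\|_K^2$. By universality, such functions approximate each coordinate of $\pi g$ in mean square. The law of large numbers then gives (iii), and also (ii). Part (i) is assumed, and $b$ and $\ell$ can be chosen as required because $J=o(n^{1/3})$. ∎

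## A5. Permutation Size

**Proof of Corollary 3.** The Student quantile in (3) exceeds $z=z_{1-\alpha/2}$ and equals $z+(z^3+z)/\{4(b-1)\}+O(b^{-2})$. So one minus the first factor of (3) has order $1/b$. Both factors lie in $[0,1]$, and therefore
$$
1-\operatorname{eff}_b\asymp\frac1b+\frac{D_b^2(S)}{\|S\|^2},
$$
where the ratio is read as one if $S=0$. Here $S=\Gamma^\top\xi$ with $\xi_i=Z_i-1/2$, and $\|S\|^2=n/4-n\bar\xi^2$.

For the upper bound, take $b=\lceil\sqrt{n/J}\rceil$. Then $J\le b$ and $\log n\le3b$, so Theorem 3(c) gives $\mathbb ED_b^2(S)\le CJb$. Markov's inequality gives $\Pr(\|S\|^2<n/8)\le2/n$. The expected loss is thus $O(1/b+Jb/n)=O(\sqrt{J/n})$.

For the lower bound, give each of $J-1$ disjoint sets of $h=\lceil\sqrt{n/J}\rceil$ units its own variance. If $b\le h$, the term $1/b$ is already at least a constant times $\sqrt{J/n}$.

If $b>h$, Proposition 1 shows that $\Gamma V_1$ vanishes on these sets. Hence $D_b^2(S)$ is at least the sum of $(\xi_i-\bar\xi)^2$ over them. Since $\|S\|^2\le n/4$,
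$$
\mathbb E\frac{D_b^2(S)}{\|S\|^2}\ge\frac{(J-1)h(1-1/n)}n\ge\frac14\sqrt{J/n}.
$$
This proves the lower bound for every $b$. ∎
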